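# Approximating $l_p$-norm optimization with geometric optimization: powers of two and a tight bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Glineur showed that geometric optimization can be approximated with $l_p$-norm optimization using a number of terms that does not depend on the accuracy. We determine when the converse holds. Fix $p>1$ and $n$. We ask how many exponential terms a geometric optimization problem needs, with auxiliary variables and arbitrary real data, to approximate $n$ constraints $|x_a|^p\le t_a\le1$ within distance $\varepsilon$. This number stays bounded as $\varepsilon\to0$ if and only if $p$ is a power of two. For every other real $p>1$ it is asymptotically of order $n\log\log(1/\varepsilon)$, with constants depending only on $p$.

**Keywords.** geometric optimization, $l_p$-norm optimization, approximation, extended formulations, lower bounds.

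## Contents

1. Introduction
2. Approximating $l_p$-norm optimization
3. Deriving lower bounds
4. Concluding remarks

## 1 Introduction

We first recall the two classes of problems to be compared. Let $\{I_k\}_{k\in K}$ be a partition of a finite set $I$. A geometric optimization problem in convex form is

$$\sup\ b^Ty\quad\text{s.t.}\quad\sum_{i\in I_k}e^{a_i^Ty-c_i}\le1\quad\forall k\in K,\tag{PG}$$

and an $l_p$-norm optimization problem with exponent $p>1$ is

$$\sup\ b^Ty\quad\text{s.t.}\quad\sum_{i\in I_k}\frac1p\,|c_i-a_i^Ty|^p\le d_k-f_k^Ty\quad\forall k\in K.\tag{Pl$_p$}$$

Glineur [Gli00] approximates the first class with the second by replacing $e^{-x}$ with $|1-x/\alpha|^\alpha$ for large $\alpha$. Each exponential becomes one power term, whatever the accuracy. Our purpose is to find out how far this relation can be reversed.

A *geometric set of size $N$* is an affine image of the feasible region of a problem (PG) with at most $N$ exponential terms. Auxiliary variables and affine equations are thus free, and a linear inequality costs one term. The set to be approximated is the $n$-fold product $E_p^n$ of

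$$E_p=\{(x,t)\in\mathbb R^2:\ |x|^p\le t\le1\}.$$

This product is itself the feasible region of a problem (Pl$_p$) with $n$ power terms. Every bounded feasible region with $n$ power terms is obtained from it by an affine substitution, $|K|$ linear inequalities and a projection.

Let $N_p(n,\varepsilon)$ be the least size of a geometric set within distance $\varepsilon$ of $E_p^n$. Distances between sets are Hausdorff distances for the maximum norm.

**Theorem 1.1** *Let $p>1$ be real and let $n\ge1$.*

*(a) If $p=2^k$ with $k$ an integer, then $N_p(n,\varepsilon)\le(4k+7)n$ for all $\varepsilon>0$.*

*(b) Otherwise, there is a constant $C_p$ depending only on $p$ such that*

$$\frac{n}{9\lceil\log_2p\rceil+3}\le\liminf_{\varepsilon\to0}\frac{N_p(n,\varepsilon)}{\log_2\log_2(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N_p(n,\varepsilon)}{\log_2\log_2(1/\varepsilon)}\le C_p\,n.$$

Thus a bounded number of exponentials suffices for $x^4$ and $x^8$, but not for $|x|^3$ or $x^6$. The theorem relates to earlier work as follows.

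♦ The best previous upper bound that we know of is $O(n\log(1/\varepsilon))$ for rational $p$. It comes from writing the power with second-order cones and applying the polyhedral approximation of Ben-Tal and Nemirovski [BN01]; see also [KS10]. Our bound is exponentially smaller in its dependence on $\varepsilon$, and covers irrational $p$.

♦ Second-order cones and power cones have exact representations with exponential cones [CS17, Fri24]. These use the perspective $se^{x/s}$, which is not available in (PG). Part (b) shows that it cannot be dispensed with, even in the limit.

♦ Powers of two are known to govern error bounds for a fixed system of convex quadratic inequalities, by a theorem of Wang and Pang [WP94]. This is the closest antecedent of our lower bound. Here the data may depend arbitrarily on $\varepsilon$, and we must bound the number of scales over which a system can imitate a different exponent.

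As in [Gli00], the approximation keeps the variables in which the original problem is convex. Taking logarithms of $x$ and $t$ would linearize $x^p\le t$, but would destroy the affine expressions in (Pl$_p$).

Section 2 proves the upper bounds. Section 3, which can be read independently, proves the lower bound, in a form that also applies to constant-factor approximations of optimal values. Section 4 gives some consequences and open questions.

## 2 Approximating $l_p$-norm optimization

In this section we build the approximations from convex quadratic inequalities, which are then converted to the form (PG). Implied constants depend only on $p$. Powers of vectors are taken componentwise, $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the spectral norm. The accuracy is governed by a sufficiently large integer $m$, and we write

$$\tau=2^{-2^m}.$$

### 2.1 An approximation of quadratic constraints

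A *quadratic set of size $N$* is an affine image of a set defined by at most $N$ inequalities $f(y)^2\le g(y)$, with $f,g$ affine. Linear inequalities are the case $f=0$, and affine equations are again free. Sizes add under products and intersections. A convex quadratic inequality in $d$ variables has size $O(d)$, since its quadratic part is a sum of $d$ squares. The following lemma is elementary.

**Lemma 2.1** *Let $Q\subset\mathbb R^d$ be a nonempty bounded quadratic set of size $N$. For every $\varepsilon>0$ there is a geometric set of size $4N+d+1$ within distance $\varepsilon$ of $Q$.*

*Proof.* The description of $Q$ involves $2N+d$ affine functions, so we may assume that it has at most that many variables. Choose a simplex in this space containing feasible preimages of a finite $\varepsilon$-net of $Q$. It costs at most $2N+d+1$ terms. Replace each inequality $f^2\le g$ with

$$\tfrac12e^{\delta f-\delta^2g/2}+\tfrac12e^{-\delta f-\delta^2g/2}\le1,\qquad\text{i.e.}\qquad2\delta^{-2}\log\cosh(\delta f)\le g.$$

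The last left-hand side is at most $f^2$, so the new set contains the net. It also tends to $f^2$ uniformly on the simplex as $\delta\to0$. By compactness, every point of the new set is within $\varepsilon$ of $Q$ for small $\delta$. ∎

For $p=2^k$, the set $E_p$ is described by the $k+1$ inequalities $x^2\le z_1,\ z_1^2\le z_2,\dots,\ z_{k-1}^2\le t,\ t\le1$. Lemma 2.1 and a product of $n$ copies prove Theorem 1.1(a).

### 2.2 A local approximation of the power function

We first describe $x^p$ near $x=1$ by a short system of quadratic equations, without regard to convexity. We use the classical evaluation of the logarithm by the arithmetic-geometric mean. Its use in convex approximations goes back to unpublished work of Glineur, reported in [FSP19].

**Lemma 2.2** *There is a constant $C\ge2p$ with the following property. For all large $m$ there are $d=O(m)$, $A\in\mathbb R^{d\times d}$ and $b,c\in\mathbb R^d$ such that $\|A\|,|b|,|c|\le C$ and $c^Tb^2\ge1/C$, and such that each $|\xi|\le1/C$ admits a vector $w^*$ with*

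$$|w^*|\le C|\xi|,\qquad|w^*-b\xi-Aw^{*2}|\le\tau,\qquad|(1+\xi)^p-1-p\xi-c^Tw^{*2}|\le\tau.\tag{2.1}$$

*Proof.* Put $\kappa=\tau^8$. We write $\simeq$ for equality up to an error $2^{O(m)}\sqrt\kappa$, which is less than $\tau$ for large $m$.

*The logarithm.* For $|\delta|\le1/2$, set

$$X_0=1,\quad Y_0=\kappa(1+\delta),\quad X_{i+1}=\tfrac12(X_i+Y_i),\quad Y_{i+1}=\sqrt{X_iY_i}.$$

The ratios $r_i=Y_i/X_i\le1$ satisfy $r_0\ge\kappa^2$, $r_{i+1}\ge\sqrt{r_i}$ and $1-r_{i+1}\le(1-r_i)^2$. Hence $r_{m+4}\ge1/2$, and $1-r_H\le\kappa^2$ for $H=2m+8$.

The common limit $\mathrm{AGM}(1,Y_0)$ of the two sequences lies between $Y_H$ and $X_H$. We use the estimate [BB84]

$$\frac{\pi}{2\,\mathrm{AGM}(1,z)}=\log\frac4z+O\Big(z^2\log\frac1z\Big)\qquad(z\to0^+).$$

It shows that $\Lambda(\delta)=\pi/(2X_H(\delta))$ equals $\log(4/\kappa)-\log(1+\delta)+O(\kappa)$.

Write $X_i(\delta)=X_i(0)(1+\alpha_i)$, $Y_i(\delta)=Y_i(0)(1+\beta_i)$ and $\gamma=\alpha_H/(1+\alpha_H)$. Both means are monotone and homogeneous, so $|\alpha_i|,|\beta_i|\le|\delta|$ and $|\gamma|\le2|\delta|$. We have

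$$\log(1+\delta)=\Lambda(0)\gamma+O(\kappa),\qquad\Lambda(0)=O(2^m).$$

Moreover $\alpha_0=0$, $\beta_0=\delta$ and, for some $\theta_i\in[0,1]$ independent of $\delta$,

$$\alpha_{i+1}=\theta_i\alpha_i+(1-\theta_i)\beta_i,\qquad\beta_{i+1}=\frac{\alpha_i+\beta_i}2+\frac{\alpha_i\beta_i-\beta_{i+1}^2}2,\qquad\gamma=\alpha_H-\alpha_H\gamma.$$

Let the vector $\omega$ list all $\alpha_i,\beta_i,\alpha_i+\beta_i$, together with $\gamma$ and $\alpha_H+\gamma$. It has $O(m)$ entries, each at most $3|\delta|$ in absolute value. Every product above is a combination of entries of $\omega^2$. The linear parts of the recursions are convex combinations, so unrolling them gives

$$\omega=b'\delta+A'\omega^2,\qquad\log(1+\delta)=\lambda\delta+c'^T\omega^2+O(\kappa),\tag{2.2}$$

where the entries of $b'$, $A'$ and $c'$ are $O(1)$, $O(m)$ and $O(m2^m)$ respectively. Evaluating at $\delta=\sqrt\kappa$ gives $\lambda\simeq1$.

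*The exponential.* For $|u|\le1$, let $Z_k=2^k(e^{u/2^k}-1)$. Then $|Z_k|\le2|u|$ and $Z_{k-1}=Z_k+2^{-k-1}Z_k^2$. Put $M=2^{4m}$ and $\delta=Z_{4m}/M$, so that $u=M\log(1+\delta)$. Define $v(u)=(v',v'')$ by

$$v'_k=2^{-k/4}Z_k\quad(1\le k\le4m),\qquad v''=M^{3/4}\omega.$$

Then $|v|=O(|u|)$. By (2.2), for $0\le k\le4m$,

$$Z_k\simeq u+\sum_{k<i\le4m}2^{-i/2-1}v_i'^2-M^{-1/2}c'^Tv''^2=:u+c_k^Tv^2,$$

and $|c_k|=O(1)$. Consequently

$$v'_k\simeq2^{-k/4}(u+c_k^Tv^2),\qquad v''\simeq M^{-1/4}b'(u+c_{4m}^Tv^2)+M^{-3/4}A'v''^2.$$

We have obtained $v\simeq b_0u+A_0v^2$ and $e^u\simeq1+u+c_0^Tv^2$, where $|b_0|$, $|c_0|$ and the Frobenius norm of $A_0$ are $O(1)$. Also

$$c_0^Tb_0^2=\sum_{k=1}^{4m}2^{-k-1}-M^{-1}c'^Tb'^2\ \longrightarrow\ \tfrac12\qquad(m\to\infty).$$

*The power.* For $|\xi|\le1/(2p)$, take $u=\log(1+\xi)$ and $w^*=(v(u),v(pu))$. Substitute $u\simeq\xi-c_0^Tv(u)^2$ into the equations for $v(u)$, $v(pu)$ and $e^{pu}$. This gives (2.1) with $\|A\|=O(1)$, $b=(b_0,pb_0)$ and $c=(-pc_0,c_0)$. Finally, $c^Tb^2\to(p^2-p)/2>0$. ∎

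Relaxing the equations $W=w^2$ to $W\ge w^2$ creates slack, and the next lemma lets us control it. Its auxiliary variables are formal moments, in the spirit of [Las01].

**Lemma 2.3** *For $d\ge1$, $m\ge0$ and $0<\rho\le1/20$, there is a quadratic set $\mathcal M(d,m,\rho)\subset\mathbb R^{3d}$ of size $O(d+m)$ that contains $(w,w^2,w^4)$ whenever $|w|\le\rho$, and all of whose points $(w,W,Y)$ satisfy*

$$W\ge w^2,\qquad\sum_l(Y_l-W_l^2)\le\sum_l(W_l-w_l^2)+(4\rho)^{2^m}.\tag{2.3}$$

*Proof.* For $m=0$, impose $W\ge w^2$ and $\sum_lY_l\le4\rho$.

For $m\ge1$, group the coordinates in pairs, adding a zero coordinate if $d$ is odd. For each pair $(l,l')$, introduce as a variable a linear functional $\mathsf E$ on the polynomials of degree at most 8 in two indeterminates $a,b$. Require $\mathsf E1=1$ and

$$(\mathsf Ea,\mathsf Ea^2,\mathsf Ea^4)=(2w_l,4W_l,16Y_l),\qquad(\mathsf Eb,\mathsf Eb^2,\mathsf Eb^4)=(2w_{l'},4W_{l'},16Y_{l'}).$$

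Write $c=a^2+b^2$, $\operatorname{Cov}(f,g)=\mathsf E(fg)-\mathsf Ef\,\mathsf Eg$ and $\operatorname{Var}f=\operatorname{Cov}(f,f)$. Impose $\mathsf Ec\le1/100$, and

$$\operatorname{Var}(f\pm g)\ge0\qquad\text{for all }f,g\in\{a,b,ab,c,ac,bc,c^2\}.$$

These are $O(1)$ inequalities of the permitted form. For such $f,g$ they imply $\operatorname{Var}f\ge0$ and $2|\operatorname{Cov}(f,g)|\le\operatorname{Var}f+\operatorname{Var}g$. Finally, require the triples $(\mathsf Ec,\mathsf Ec^2,\mathsf Ec^4)$, collected over all pairs, to form a point of $\mathcal M(\lceil d/2\rceil,m-1,4\rho^2)$.

The dimension is halved at each level, so the size is $O(d+m)$. If $|w|\le\rho$, all constraints hold at $(w,w^2,w^4)$ when $\mathsf E$ is evaluation at $(2w_l,2w_{l'})$.

To prove (2.3), consider a feasible point. For one pair, put

$$z=(\mathsf Ea,\mathsf Eb),\qquad\mu=\mathsf Ec,\qquad\gamma=(\operatorname{Cov}(a,c),\operatorname{Cov}(b,c)),$$

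$$V=\operatorname{Var}a+\operatorname{Var}b,\quad U=\operatorname{Var}c,\quad T=\operatorname{Var}(ac)+\operatorname{Var}(bc),\quad U'=\operatorname{Var}(c^2).$$

We have $V+|z|^2=\mu\le1/100$, and hence $|z^T\gamma|\le(V+U)/10$. Since $(\mathsf E(ac),\mathsf E(bc))=\mu z+\gamma$, expansion gives

$$U=\operatorname{Cov}(a,ac)+\operatorname{Cov}(b,bc)-\mu V+z^T\gamma\ \le\ \tfrac12(V+T)+z^T\gamma,$$

$$T=\operatorname{Cov}(c,c^2)+\mu U+\mu^2V-2\mu z^T\gamma-|\gamma|^2\ \le\ \tfrac12(U+U')+\mu U+\mu^2V-2\mu z^T\gamma.$$

Together these yield $0.64\,U\le0.61\,V+0.25\,U'$, so $U\le V+U'/2$.

Put $\zeta=(4\rho)^{2^m}$ and sum over the pairs. The induction hypothesis reads $\sum U'\le\sum U+\zeta$. Therefore

$$\sum U\le2\sum V+\zeta.$$

Next, let $\Sigma$ be the covariance matrix of $(a,b)$. Since $\operatorname{Var}(ab)\ge0$ and $|\Sigma_{12}|\le V/2$,

$$-\operatorname{Cov}(a^2,b^2)\le\mathsf Ea^2\,\mathsf Eb^2-(\mathsf E(ab))^2=\det(\Sigma+zz^T)\le\tfrac14V^2+\tfrac32|z|^2V\le\tfrac12V.$$

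Thus $\operatorname{Var}(a^2)+\operatorname{Var}(b^2)\le U+V$. Summing, we find

$$16\sum_l(Y_l-W_l^2)\le3\sum V+\zeta=12\sum_l(W_l-w_l^2)+\zeta.$$

As $\operatorname{Var}a,\operatorname{Var}b\ge0$ give $W\ge w^2$, this proves (2.3). ∎

**Lemma 2.4** *There is $\eta\in(0,1)$, depending only on $p$, with the following property. For all large $m$, some quadratic set $Q\subset[1-\eta,1+\eta]\times\mathbb R$ of size $O(m)$ contains $(x,x^p)$ whenever $|x-1|\le\eta$, and all its points $(x,t)$ satisfy $t\ge x^p-O(\tau)$.*

*Proof.* Take the data of Lemma 2.2 and let $\theta=1/(2C^3)$. Then $\sum_l(c_l-\theta)b_l^2\ge1/(2C)$. Completing the square in $\xi$ shows that $\sum_l(c_l-\theta)(b_l\xi+r_l)^2\ge-O(|r|^2)$ for all $\xi$ and $r$. Hence there is a constant $H$, depending only on $C$, such that the left-hand side of

$$\sum_l(c_l-\theta)w_l^2+H|W|^2+H|e|^2\ \le\ \sum_l(c_l-\theta)W_l+H\sum_lY_l+H\tau^2\tag{2.4}$$

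is a positive semidefinite form on the subspace $w=b\xi+AW+e$.

Choose a constant $\rho\in(0,1]$ with $H\rho^2+4C^2\rho\le\theta$, and let $\eta=\rho/(20C)$. Define $Q$ as the set of points $(1+\xi,t)$ for which there are $w,W,Y,e$ satisfying (2.4) and

$$w=b\xi+AW+e,\qquad|\xi|\le\eta,\qquad|w|\le\rho,\qquad|e|\le\tau,$$

$$(w/\rho,W/\rho^2,Y/\rho^4)\in\mathcal M(d,m,1/20),\qquad t\ge1+p\xi+c^TW-\tau.$$

This is a quadratic set of size $O(m)$. The choice $(w,W,Y)=(w^*,w^{*2},w^{*4})$ shows that it contains $(1+\xi,(1+\xi)^p)$.

For an arbitrary feasible point, put $V=W-w^2\ge0$ and $\sigma=\sum_lV_l$. Lemma 2.3 gives $\sum_l(Y_l-W_l^2)\le\rho^2\sigma+\tau$. Then (2.4) gives

$$c^TV\ge(\theta-H\rho^2)\sigma-2H\tau.$$

On the other hand, comparison with (2.1) gives $|w-w^*|\le2C\rho|w-w^*|+C\sigma+2\tau$. Since $4C\rho\le1$, it follows that $|w-w^*|\le2C\sigma+4\tau$, and so

$$|c^T(w^2-w^{*2})|\le4C^2\rho\,\sigma+2\tau.$$

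By the choice of $\rho$, we conclude that $c^TW\ge c^Tw^{*2}-(2H+2)\tau$. Thus $t\ge(1+\xi)^p-(2H+4)\tau$. ∎

### 2.3 An approximation using geometric optimization

Covering $[\tau,1]$ with scaled copies of $Q$ would take on the order of $2^m$ copies. We show that a bounded number suffices, after adding $O(m)$ linear inequalities.

We use two known ideas. Extended formulations correspond to factorizations of slack functions [Yan91, GPT13], and such factorizations can be built by repeated reflection [BN01, KP11, FRT12]. Our slack function is not symmetric under reflection, so we will keep one of its arguments far from the mirrors.

Say that a function of two arguments has *nonnegative rank* at most $r$ if it equals $\sum_{l=1}^rf_l(u)g_l(u')$ with all $f_l,g_l\ge0$. This rank is subadditive, and multiplying by a nonnegative function of one argument does not increase it. Define

$$k_c(v)=e^{pv}-ce^v+c-1.$$

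**Lemma 2.5** *Let $c>1$, and let $T$ be sufficiently large in terms of $p$ and $c$. Let $U=-U\subset[-T/2,T/2]$ be a set on which $k_c\ge0$. Let $J$ be a union of $2^m$ consecutive intervals $[iT-T/2,iT+T/2]$, $i\in\mathbb Z$. Then the function $k_c(u-u')$, for $u\in(U+T\mathbb Z)\cap J$ and $u'\in T\mathbb Z\cap J$, has nonnegative rank at most $4m+2$.*

*Proof.* Put $\gamma=p/2$ and $\gamma'=1-p/2$, so that $|\gamma'|<\gamma$. Let

$$\chi(v)=e^{-\gamma v}k_c(v)=e^{\gamma v}-ce^{\gamma'v}+(c-1)e^{-\gamma v}.$$

It suffices to prove the bound for $\chi(\sigma(u-u'))$, where a sign $\sigma=\pm1$ is included in the second argument. For $m=0$, the function is nonnegative and the second argument takes two values, so the bound holds.

For $m\ge1$, let $\mu\in T/2+T\mathbb Z$ be the midpoint of $J$. Reflection in $\mu$ preserves both $U+T\mathbb Z$ and $T\mathbb Z$. Write $u=\mu+sa$ and $u'=\mu+s'a'$, with signs $s,s'$, $a\ge0$ and $a'\ge T/2$. With $\sigma'=-\sigma s'$, we have

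$$\chi(\sigma(u-u'))=\chi(\sigma s'(a-a'))+\mathbf 1_{s\ne s'}\big[\chi(\sigma'(a'+a))-\chi(\sigma'(a'-a))\big].$$

The induction hypothesis for the right half of $J$ covers the first term. The bracket equals $A\sinh(\gamma a)+B\sinh(\gamma'a)$, where

$$(A,B)=\begin{cases}\big(2e^{\gamma a'}-2(c-1)e^{-\gamma a'},\ -2ce^{\gamma'a'}\big)&\text{if }\sigma'=1,\\ \big(2(c-1)e^{\gamma a'}-2e^{-\gamma a'},\ 2ce^{-\gamma'a'}\big)&\text{if }\sigma'=-1.\end{cases}$$

For large $T$ we have $A\ge|B|$. Also $\sinh(\gamma a)\ge|\sinh(\gamma'a)|$. The bracket is therefore a sum of two nonnegative products,

$$\tfrac12\sum_\pm\big(\sinh(\gamma a)\pm\sinh(\gamma'a)\big)(A\pm B).$$

The indicator has nonnegative rank at most 2, so the rank grows by at most 4. ∎

**Theorem 2.6** *For every $p>1$ there is $C_p$ such that $N_p(n,\varepsilon)\le C_p\,n\log_2\log_2(1/\varepsilon)$ for all $n\ge1$ and $0<\varepsilon\le1/4$.*

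*Proof.* By Lemma 2.1 and a product of $n$ copies, it suffices to find a quadratic set of size $O(m)$ within distance $O(\tau)$ of $E_p$. Denote the slack of the tangent to $t=x^p$ at $z>0$ by

$$D(x,t;z)=t-pz^{p-1}x+(p-1)z^p.$$

*Choice of constants.* Take $Q$ and $\eta$ from Lemma 2.4. Choose $\eta_1>0$ with $e^{\eta_1}\le1+\eta$ and $pe^{-2(p-1)\eta_1}>1$.

The function $k_c(v)$ is convex in $e^v$ and vanishes at $v=0$, and $k_p(\pm\eta_1)>0$. We can thus choose $\eta_0\in(0,\eta_1]$ such that $k_c(v)\ge0$ for $|v|\ge\eta_1$ when $c=pe^{\pm(p-1)\eta_0}$. Fix $T\ge2$ large enough for Lemma 2.5 to apply to these two values of $c$, and to the four values $pe^{(p-1)(\pm\eta_0\pm\eta_1)}$. Let $J=[-(2^m-\frac32)T,\frac32T]$.

*A factorization.* Call $u\in J$ *near* if it is within $\eta_1$ of a point $iT$ with $i\in\mathbb Z$, and in that case put $v=u-iT$. Otherwise put $v=0$. In both cases $(e^v,e^{pv})\in Q$.

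Let $z=e^{u'+v'}$, with $u'\in T\mathbb Z\cap J$ and $|v'|\le\eta_0$. Expansion gives

$$D(e^u,e^{pu};z)=e^{pu'}D(e^v,e^{pv};e^{v'})+e^{pu'}e^{pv}\,k_c(u-v-u'),\qquad c=pe^{(p-1)v'}e^{-(p-1)v}.\tag{2.5}$$

Note that $k_c$ is affine in $c$. For near $u$, write each of $e^{(p-1)v'}$ and $e^{-(p-1)v}$ as a convex combination of its two extreme values. This expresses $k_c$ through the four fixed values of $c$, with weights of nonnegative rank one, and Lemma 2.5 applies with $U=\{0\}$.

For the other $u$, we interpolate in $v'$ only, and apply the lemma with $U=\{w:\eta_1<|w|\le T/2\}$. Hence the last term of (2.5) has the form $\sum_{l=1}^rf_l(u)g_l(u',v')$, with $f_l,g_l\ge0$ and $r=O(m)$.

*The lifted set.* Let $S$ be the set of $(x,t)$ for which there are $(\bar x,\bar t)\in Q$ and $f\in\mathbb R^r_+$ such that

$$D(x,t;e^{u'+v'})=e^{pu'}D(\bar x,\bar t;e^{v'})+\sum_lf_l\,g_l(u',v')\qquad\text{for all such }u',v'.$$

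These equations define an affine subspace, so $S$ is a quadratic set of size $O(m)$. By (2.5), it contains $(e^u,e^{pu})$ for all $u\in J$. By Lemma 2.4 and $u'\le T$, its points satisfy $D(x,t;e^{u'+v'})\ge-O(\tau)$.

Let $S^*$ be the intersection of the $O(1)$ sets $\{(x,t):(e^hx,e^{ph}t)\in S\}$, for $h\in\eta_0\mathbb Z\cap[0,T]$. Put $z_0=e^{-(2^m-2)T}\le\tau$. Then $S^*$ contains $(x,x^p)$ for $z_0\le x\le1$.

Every $z\in[z_0,1]$ can be written as $e^{u'+v'-h}$ with admissible $u',v',h$. Since $D(e^hx,e^{ph}t;e^hz)=e^{ph}D(x,t;z)$, all points of $S^*$ satisfy $D(x,t;z)\ge-O(\tau)$ for these $z$. Taking $z=x$, we get $t\ge x^p-O(\tau)$ whenever $(x,t)\in S^*$ and $z_0\le x\le1$.

Finally, consider the quadratic set

$$\{(x,t):\ \exists(x',t')\in S^*\text{ with }z_0\le x'\le1,\ |x|\le x',\ t'-\tau\le t\le1\}.$$

It contains $E_p$: take $x'=\max(|x|,z_0)$ and $t'=x'^p$. Its points satisfy $|x|\le1$ and $|x|^p-O(\tau)\le t\le1$. It is therefore within distance $O(\tau)$ of $E_p$. ∎

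## 3 Deriving lower bounds

The problem $\sup\{x:|x|^p\le s\}$ has optimal value $s^{1/p}$. In this section we bound the range of $s$ over which a geometric problem of given size can reproduce this value, even roughly.

### 3.1 A polyhedral model for geometric optimization

Let $\mathcal F$ be the feasible region of a problem (PG) with $N\ge1$ terms and nonempty classes $I_k$, and suppose that $0\in\mathcal F$. Write its constraints as

$$\sigma_k(y):=1-\sum_{i\in I_k}\pi_ie^{u_i(y)}\ge0,$$

with $\pi_i>0$ and $u_i$ linear. Fix linear forms $t_1,\dots,t_n$. For $s\in\mathbb R^n_{++}$ and an affine function $f$ that is nonnegative on $\mathcal F$, define

$$\mathcal F(s)=\{y\in\mathcal F:t(y)\le s\},\qquad h_f(s)=\sup_{\mathcal F(s)}f.$$

For linear optimization, such maxima over sublevel sets underlie the tropical central path and the max central path [ABGJ18, ADLNV22]. We borrow that point of view.

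Let $\Theta(s,s')=\max_a\max(s_a/s'_a,s'_a/s_a)$. If $y\in\mathcal F(s')$, then $y/\Theta\in\mathcal F(s)$ and $f(y/\Theta)\ge f(y)/\Theta$. Hence

$$h_f(s')\le\Theta(s,s')\,h_f(s).\tag{3.1}$$

Call a term $i$ *narrow* at $s$ if $|u_i|\le1$ on $\mathcal F(s)$. Fix a set $J\subset I$, and let $\Omega_J$ be the set of $s$ at which the narrow terms are exactly those of $J$. With $\varphi(u)=e^u-1-u\ge0$, define the affine functions

$$g_k=1-\sum_{i\in I_k\cap J}\pi_i(1+u_i)=\sigma_k+\sum_{i\in I_k\cap J}\pi_i\varphi(u_i)+\sum_{i\in I_k\setminus J}\pi_ie^{u_i}.\tag{3.2}$$

They are nonnegative on $\mathcal F$. Put $G_k=h_{g_k}$. For $s\in\Omega_J$, let $P(s)$ be the polyhedron defined by $t(y)\le s$ and, for all $k$,

$$g_k\ge0,\qquad|u_i|\le\min\Big\{1,\sqrt{3G_k(s)/\pi_i}\Big\}\ \ (i\in I_k\cap J),\qquad u_i\le1+\log\frac{G_k(s)}{\pi_i}\ \ (i\in I_k\setminus J).$$

The last right-hand side is at least 1, because $\pi_i\le g_k(0)\le G_k(s)$ for $i\in I_k\setminus J$.

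**Lemma 3.1** *For $s\in\Omega_J$, all $G_k(s)$ are finite and $\mathcal F(s)\subset P(s)$. Moreover, $\sup_{P(s)}f\le200N^3h_f(s)$ for every affine $f$ that is nonnegative on $\mathcal F$.*

*Proof.* Let $S_k=\sup_{\mathcal F(s)}\sigma_k\le1$. For $y\in\mathcal F(s)$, the identity

$$\sigma_k(y/2)=\tfrac12\big(\sigma_k(0)+\sigma_k(y)\big)+\tfrac12\sum_{i\in I_k}\pi_i\big(e^{u_i(y)/2}-1\big)^2$$

shows that $\pi_i(e^{u_i(y)/2}-1)^2\le2S_k$ for all $i\in I_k$.

For $|u|\le1$ we have $u^2/3\le\varphi(u)\le u^2\le7(e^{u/2}-1)^2$. A narrow term thus satisfies $\pi_i\varphi(u_i)\le14S_k$ on $\mathcal F(s)$.

Any other term has $|u_i|>1$ somewhere on $\mathcal F(s)$, which gives $\pi_i\le14S_k$. Since $e^u\le2(e^{u/2}-1)^2+2$, it satisfies $\pi_ie^{u_i}\le32S_k$ on all of $\mathcal F(s)$.

By (3.2), $G_k(s)\le33NS_k$. Each summand on the right of (3.2) is at most $G_k(s)$ on $\mathcal F(s)$, which gives $\mathcal F(s)\subset P(s)$.

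For each $k$, choose a point of $\mathcal F(s)$ where $\sigma_k\ge S_k/2$, and let $\bar y$ be the average of these points. By concavity, $\sigma_k(\bar y)\ge G_k(s)/(66N^2)$. For $y\in P(s)$, (3.2) gives $\sigma_k(y)\ge-3NG_k(s)$.

With $\theta=1/(200N^3)$, concavity now shows that $(1-\theta)\bar y+\theta y\in\mathcal F(s)$. Since $f(\bar y)\ge0$, we obtain $\theta f(y)\le h_f(s)$. ∎

### 3.2 A dual for the polyhedral model

We can write $P(s)=\{y:My\le\rho(s)\}$, where $M$ has at most $R=3N+n$ rows and does not depend on $s\in\Omega_J$. Call the following functions on $\Omega_J$ *basic*:

$$1,\qquad s_a,\qquad\sqrt{G_k(s)},\qquad1+\log(G_k(s)/\pi_i)\quad(i\in I_k\setminus J).$$

At each $s$, an entry of $\rho(s)$ equals one of at most two fixed nonnegative multiples of basic functions.

Call a tuple $(f_1,\dots,f_n)$ of affine functions *admissible* if each $f_a$ is nonnegative on $\mathcal F$ and $0<h_{f_a}<\infty$. By (3.1), the last condition does not depend on $s$.

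A list of tuples $(F_1,\dots,F_n)$ of functions on $\Omega_J$ *models $(f_a)$ within $\Gamma$* if, for each $s\in\Omega_J$, some tuple in the list satisfies $\Gamma^{-1}\le F_a(s)/h_{f_a}(s)\le\Gamma$ for all $a$. Set

$$\Gamma=200N^3n^2(R+1),\qquad B=2^R\big(2(R+1)(R+n)^n\big)^n.$$

**Lemma 3.2** *Every admissible tuple is modelled within $\Gamma$ by a list of at most $B$ tuples whose entries are positive multiples of basic functions.*

The point of this lemma is that the factor $2^R$ occurs once in $B$, rather than $n$ times.

*Proof.* For a linearly independent set $\mathcal B$ of rows of $M$, let $C_{\mathcal B}$ be the cone of all $c\in\mathbb R^n_+$ such that

$$\sum_ac_a\nabla f_a=\sum_{l\in\mathcal B}\nu_l(c)M_l\qquad\text{with }\nu(c)\ge0.$$

The coefficients $\nu_l(c)$ are unique and linear in $c$. The cone is pointed, and is defined within a subspace by at most $R+n$ inequalities. It therefore has at most $(R+n)^n$ extreme rays.

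For $c\in C_{\mathcal B}$, weak duality gives

$$v(c,s):=\sum_ac_af_a(0)+\sum_{l\in\mathcal B}\nu_l(c)\rho_l(s)\ \ge\ \sup_{P(s)}\sum_ac_af_a\ \ge\ \max_a\,c_ah_{f_a}(s).$$

Given $s$, put $c^*_a=1/h_{f_a}(s)$. By Lemma 3.1 and linear programming duality, there is a set $\mathcal B$ with $c^*\in C_{\mathcal B}$ and $v(c^*,s)\le200N^3n$.

Write $c^*$ as a sum of at most $n$ vectors lying on extreme rays of $C_{\mathcal B}$. For each $a$, one of these vectors, say $c$, has $c_a\ge c^*_a/n$. As $v(\cdot,s)$ is linear and nonnegative on the cone, $v(c,s)\le v(c^*,s)$. Thus

$$h_{f_a}(s)\le v(c,s)/c_a\le200N^3n^2\,h_{f_a}(s).$$

The function $v(c,\cdot)/c_a$ depends only on $\mathcal B$, $a$ and the ray. It is a sum of at most $R+1$ nonnegative terms, and we take for $F_a$ the one that is largest at $s$. The tuple is specified by $\mathcal B$ and, for each $a$, by a ray, a term and one of two expressions for that term. This gives at most $B$ tuples. ∎

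For $q\ge1$, call a function $F$ on $\Omega_J$ *$q$-slow* if $F(s')\le q\,\Theta(s,s')^{1/q}F(s)$ for all $s,s'\in\Omega_J$.

**Lemma 3.3** *For each integer $j\ge0$, every admissible tuple is modelled within $\Gamma^2$ by a list of at most $B^j$ tuples in which each entry is either $2^j$-slow or of the form $c\,s_b^{2^{-l}}$, with $c>0$, $1\le b\le n$ and $l\ge0$ an integer.*

*Proof.* For $j=0$, use the single tuple $(h_{f_a})$, whose entries are 1-slow by (3.1).

For $j\ge1$, start from the list of Lemma 3.2 and discard the tuples that are never used. Constants and multiples of $s_b$ already have the required form. A function $\ell=1+\log(G_k/\pi_i)\ge1$ is $q$-slow for every $q\ge1$, since (3.1) gives

$$\ell(s')\le\ell(s)+\log\Theta\le(1+\log\Theta)\,\ell(s)\le q\,\Theta^{1/q}\ell(s).$$

The entries $F_a=c_a\sqrt{G_{k(a)}}$ remain. For each tuple, put $f'_a=g_{k(a)}$ at these entries and $f'_a=1$ at the others. This is an admissible tuple, and we apply the induction hypothesis to it. For each of the at most $B^{j-1}$ resulting tuples $(F'_a)$, replace $c_a\sqrt{G_{k(a)}}$ with $c_a\sqrt{F'_a}$.

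Taking a square root turns a $2^{j-1}$-slow function into a $2^j$-slow one, and halves the exponent of a power. The error factor is at most $\Gamma\cdot\sqrt{\Gamma^2}=\Gamma^2$. ∎

### 3.3 Lower bounds for geometric approximations

We can now compare these models with the exponent $1/p$.

**Theorem 3.4** *Let $p>1$ not be a power of two, let $j=\lceil\log_2p\rceil$ and let $n\ge1$. Let $\mathcal F$ be the feasible region of a problem (PG) with $N\ge1$ terms, and let $x_1,\dots,x_n,t_1,\dots,t_n$ be affine functions that are nonnegative on $\mathcal F$. Suppose that, for some $D\ge1$ and $0<\varepsilon\le1/2$,*

$$D^{-1}s_a^{1/p}\le\sup\{x_a(y):y\in\mathcal F,\ t(y)\le s\}\le D\,s_a^{1/p}\qquad\text{for all }a\text{ and all }s\in[\varepsilon,1]^n.\tag{3.3}$$

*Then, with a constant $C$ depending only on $p$ and $n$,*

$$\log_2(1/\varepsilon)\le C\,N^C\,2^{(9j+3)N/n}\,(1+\log D)^3.$$

*Proof.* Take as origin a point of $\mathcal F$ at which all $t_a\le\varepsilon$, and replace $t_a$ with $t_a-t_a(0)$. We are now in the setting of Section 3.1, and (3.3) holds on $[\varepsilon,1/2]^n$ with $2D$ in place of $D$.

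Let $L=\lfloor\log_2(1/\varepsilon)\rfloor$, and consider the $L^n$ points $s$ with $s_a=2^{-\lambda_a}$ and $\lambda\in\{1,\dots,L\}^n$. Classify each point by its set $J$ of narrow terms and by a tuple $(F_a)$ of Lemma 3.3 that models $(x_a)$ there. There are at most $2^NB^j$ classes. Within a class,

$$|\log_2F_a(s)+\lambda_a/p|\le E:=\log_2(2D\Gamma^2)\qquad\text{for all }a.\tag{3.4}$$

Put $\Delta=\inf_{l\ge0}|1/p-2^{-l}|$, the infimum being over integers. Our assumption on $p$ gives $\Delta>0$ and $1/p-2^{-j}\ge\Delta$.

Fix a class. Draw an arc $a\to b$ whenever $F_a$ was chosen as $c\,s_b^{2^{-l}}$ with $b\ne a$. Each vertex has at most one outgoing arc, so every subgraph has a vertex of degree at most 2, and the graph is 3-colourable. Let $Z$ be a set of at least $n/3$ vertices containing no arc.

Consider two points of the class whose difference $\delta=\lambda-\lambda'$ vanishes outside $Z$. Choose $a\in Z$ with $|\delta_a|=\|\delta\|_\infty$. We apply (3.4) at both points, in three cases.

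♦ If $F_a$ is a power of $s_b$ with $b\ne a$, then $\delta_b=0$, so $|\delta_a|/p\le2E$.

♦ If $F_a=c\,s_a^{2^{-l}}$, then $|1/p-2^{-l}|\,|\delta_a|\le2E$.

♦ If $F_a$ is $2^j$-slow, then $|\delta_a|/p\le2E+j+2^{-j}|\delta_a|$.

In all cases $\|\delta\|_\infty\le(2E+j)/\Delta$. A class thus has at most $L^{2n/3}(1+(2E+j)/\Delta)^n$ points, and so

$$L^{n/3}\le2^NB^j\Big(1+\frac{2E+j}{\Delta}\Big)^n.$$

For fixed $p$ and $n$, the number $2^NB^j$ is $2^{(3j+1)N}$ times a polynomial in $N$, and $E=O(1+\log N+\log D)$. Raising to the power $3/n$ proves the theorem. ∎

*Proof of Theorem 1.1(b).* The upper bound is Theorem 2.6. For the lower bound, take a geometric set of size $N$ within distance $\varepsilon\le1/8$ of $E_p^n$. Put $\tilde x_a=x_a+\varepsilon$ and $\tilde t_a=t_a+\varepsilon$. Then $\tilde t_a\ge0$ on this set, and we add the $n$ constraints $\tilde x_a\ge0$.

Let $s\in[4\varepsilon,1]^n$. The point of $E_p^n$ with $t_a=s_a-2\varepsilon$ and $x_a=t_a^{1/p}$ is within $\varepsilon$ of the closure of our set. Increasing $\varepsilon$ slightly at the outset if necessary, we obtain a point of the set with $\tilde t\le s$ and $\tilde x_a\ge s_a^{1/p}/2$ for all $a$. Conversely, $\tilde t_a\le s_a$ implies $\tilde x_a\le s_a^{1/p}+2\varepsilon\le2s_a^{1/p}$.

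Theorem 3.4 thus applies with at most $N+n$ terms, $D=2$ and $4\varepsilon$ in place of $\varepsilon$. Taking logarithms gives

$$\log_2\log_2(1/\varepsilon)\le\frac{9j+3}{n}\,N+O_{p,n}(\log(N+1)),$$

from which the bound on the lower limit follows. ∎

The lower bound also reaches problems (Pl$_p$) in which all $f_k$ vanish, the subclass used in [Gli00].

**Corollary 3.5** *If $p>1$ is not a power of two, a geometric set within distance $\varepsilon$ of the unit $l_p$-ball in dimension at least 2 has size $\Omega_p(\log\log(1/\varepsilon))$ as $\varepsilon\to0$.*

*Proof.* Project onto two coordinates $y_1,y_2$. For $0\le s\le1$, the maximum of $y_1$ over the part of the ball where $1-y_2\le s$ lies between $s^{1/p}$ and $(ps)^{1/p}$. Repeat the preceding proof with $n=1$, $x=y_1$ and $t=1-y_2$. ∎

## 4 Concluding remarks

We have shown that the approximation of [Gli00] has a converse of bounded size exactly when $p\in\{2,4,8,\dots\}$. For every other exponent, the worst-case cost is of order $\log\log(1/\varepsilon)$ per power term as $\varepsilon\to0$.

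By Theorem 3.4, matching the optimal values within a constant factor at all scales between $\varepsilon$ and 1 already requires this order. By Theorem 2.6, the same order is enough for additive accuracy $\varepsilon$.

Up to constant factors, Theorem 1.1 also holds with convex quadratic inequalities in place of geometric constraints. Our constructions are quadratic sets, and Lemma 2.1 transfers the lower bound.

Our notion of size counts terms and ignores the magnitude and precision of the coefficients. This makes the lower bound stronger, but the construction is not proposed as a numerical method. We leave two questions open:

♦ Does the ratio in Theorem 1.1(b) converge, and how does it depend on $p$?

♦ Does the unit $l_p$-ball in $\mathbb R^n$ also need order $n\log\log(1/\varepsilon)$ terms when $p$ is not a power of two? Our proof of the factor $n$ uses $n$ separate constraints.

## References

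[ABGJ18] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM Journal on Applied Algebra and Geometry **2** (2018), 140–178.

[ADLNV22] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh, *Interior point methods are not worse than simplex*, Proceedings of FOCS, 2022.

[BB84] J. M. Borwein and P. B. Borwein, *The arithmetic-geometric mean and fast computation of elementary functions*, SIAM Review **26** (1984), 351–366.

[BN01] A. Ben-Tal and A. Nemirovski, *On polyhedral approximations of the second-order cone*, Mathematics of Operations Research **26** (2001), 193–205.

[CS17] V. Chandrasekaran and P. Shah, *Relative entropy optimization and its applications*, Mathematical Programming **161** (2017), 1–32.

[Fri24] H. A. Friberg, *An exponential cone representation of the general power cone*, Optimization Online, June 2024.

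[FRT12] S. Fiorini, T. Rothvoß, and H. R. Tiwary, *Extended formulations for polygons*, Discrete & Computational Geometry **48** (2012), 658–668.

[FSP19] H. Fawzi, J. Saunderson, and P. A. Parrilo, *Semidefinite approximations of the matrix logarithm*, Foundations of Computational Mathematics **19** (2019), 259–296.

[Gli00] Fr. Glineur, *Approximating geometric optimization with $l_p$-norm optimization*, IMAGE Technical Report 0008, Faculté Polytechnique de Mons, October 2000.

[GPT13] J. Gouveia, P. A. Parrilo, and R. R. Thomas, *Lifts of convex sets and cone factorizations*, Mathematics of Operations Research **38** (2013), 248–264.

[KP11] V. Kaibel and K. Pashkovich, *Constructing extended formulations from reflection relations*, Proceedings of IPCO, 2011.

[KS10] P. A. Krokhmal and P. Soberanis, *Risk optimization with $p$-order conic constraints: A linear programming approach*, European Journal of Operational Research **201** (2010), 653–671.

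[Las01] J. B. Lasserre, *Global optimization with polynomials and the problem of moments*, SIAM Journal on Optimization **11** (2001), 796–817.

[WP94] T. Wang and J.-S. Pang, *Global error bounds for convex quadratic inequality systems*, Optimization **31** (1994), 1–12.

[Yan91] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, Journal of Computer and System Sciences **43** (1991), 441–466.
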